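# An uncoupled regularized smoothing method with optimal rate for monotone stochastic hierarchical games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$-player hierarchical games in which the leaders may share their followers, and the followers solve a strongly monotone stochastic variational inequality. The game among the leaders is assumed monotone and Lipschitz. It need not be smooth or strongly monotone, and its hierarchical terms need not be separable. We give a method in which each leader sees only noisy values of her own loss. It finds an $\varepsilon$-Nash equilibrium in $\mathrm{poly}(n,\log\frac1\varepsilon)\,\varepsilon^{-2}$ rounds, where $n$ is the total dimension of the leaders' decisions. The same bound holds for the total number of follower samples, and the exponent $2$ is optimal. Without followers, this gives the rate $t^{-1/2}$, up to logarithms, for uncoupled payoff-based learning in every Lipschitz monotone game. The guarantee concerns the Nash gap of the recommended actions. We show that neither the variational inequality gap nor the Nash gap of the sampled actions can decay faster than $t^{-1/4}$ in the worst case.

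## 1 Introduction

Consider leaders $i\in\mathcal I=\{1,\dots,N\}$, where leader $i$ takes the rival decisions $x_{-i}$ as given and solves
$$
\min_{x_i\in\mathcal X_i}\ L_i(x):=f_i(x)+g_i(x,y(x)),\qquad f_i(x)=\mathbb E[F_i(x,\xi)]. \tag{P}
$$
Here $\mathcal X_i\subset\mathbb R^{n_i}$, $\mathcal X=\prod_i\mathcal X_i$ and $n=\sum_in_i$. The followers' response $y(x)\in\mathcal Y$ solves the variational inequality (VI)
$$
\langle\phi(x,y(x)),\,y-y(x)\rangle\ge0\quad\forall y\in\mathcal Y,\qquad \phi(x,y)=\mathbb E[\Phi(x,y,\xi)].
$$
It may depend on the decisions of all leaders. A profile $x$ is an *$\varepsilon$-equilibrium* if
$$
\operatorname{Gap}(x):=\max_{i\in\mathcal I}\ \max_{x_i'\in\mathcal X_i}\big[L_i(x)-L_i(x_i',x_{-i})\big]\le\varepsilon .
$$
We ask how many samples are needed to find one, counting both levels, when the leaders neither communicate nor observe each other. Estimating a single expectation to accuracy $\varepsilon$ takes $\varepsilon^{-2}$ samples. We prove that, in a monotone game, the whole problem has the same exponent.

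### 1.1 Our contributions and related work

**Hierarchical games under uncertainty.** Our starting point is the work of Cui, Shanbhag and Staudigl [1], which builds on [2, 3]. They treat private followers, so that the hierarchical term is a convex function of $x_i$ alone. They make a VI gap function smaller than $\varepsilon$ with $O(\varepsilon^{-3})$ upper-level samples, and they require follower responses of accuracy $\varepsilon^2$. If these responses come from stochastic approximation, the total is $O(\varepsilon^{-7})$. They leave a full account of the lower-level work, and the treatment of bias, to future research. Recent zeroth-order work on nonconvex hierarchical problems [4, 5] addresses stationarity.

Theorem 4.4 gives a total of $\tilde O(\varepsilon^{-2})$ samples for an $\varepsilon$-equilibrium, and it allows shared followers. Such a bound cannot be derived through the VI gap. With one shared follower, that gap already requires $\Omega(\varepsilon^{-4})$ samples (Proposition 4.6).

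**Payoff-based learning in monotone games.** For smooth, strongly monotone games, Bravo, Leslie and Mertikopoulos [6] obtained the rate $t^{-1/3}$ in squared distance, which was improved to $t^{-1/2}$ in [7, 8]. For merely monotone games, Tatarenko and Kamgarpour [9] proved convergence, and Dong, Wang and Yu [10] gave a rate $t^{-1/4}$ under smoothness. These papers track the current iterate, whereas we bound the Nash gap of a recommended action. Residual bounds of order $\tilde O(\varepsilon^{-2})$ are now known when gradients can be sampled [11, 12]. With payoffs alone, bandit convex optimization [13, 14] gives $\tilde O(\varepsilon^{-2})$ for one player and for two-player zero-sum games. In general games its regret bounds yield only coarse correlated equilibria.

Theorem 4.3 attains $\tilde O(\varepsilon^{-2})$ in all Lipschitz monotone games. We know of no earlier uncoupled method that does so, even for smooth games.

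**Smoothing, regularization and variance reduction.** The method lets each leader treat her smoothing ellipsoid as part of her strategy. Several of its ingredients are known:

- One-point gradient estimates appear in [15], and exploration adapted to curvature in [16].
- Convexity of location-scale smoothing with a log-determinant term is used in variational inference [17].
- Doubling a recentred Tikhonov term is recursive regularization [18, 19]. Retaining its linearization resembles Bregman iteration [20].
- Our inner loop is robust stochastic approximation [21] with truncated gradients [22].
- The follower's bias is reduced by multilevel Monte Carlo, as in [23, 24].

The new steps are the frame update (3.5), the energy bound of Lemma 4.2, and the certificate (6.5). The certificate controls unilateral deviations without controlling the VI gap.

## 2 Preliminaries

We write $\mathbb B$ for a Euclidean unit ball, $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm. We put $\operatorname{sym}Q=(Q+Q^\top)/2$.

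**Assumption 1.** Each $\mathcal X_i$ is compact and convex with nonempty interior. Each $L_i$ is Lipschitz on $\mathcal X$ and convex in $x_i$. The map $V=(\nabla_{x_i}L_i)_{i\in\mathcal I}$, defined almost everywhere, satisfies $\langle V(x)-V(x'),x-x'\rangle\ge0$ for all $x,x'$ in a subset of $\mathcal X$ of full measure.

Affine changes of each leader's coordinates preserve this assumption and the gap. We therefore take $\mathbb B$ to be the ellipsoid of largest volume in $\mathcal X_i$. We scale all losses by a common factor so that $|L_i|\le1$. Let $H\ge1$ bound $\operatorname{Lip}(L_i)\operatorname{diam}(\mathcal X_i)$ for all $i$.

**Assumption 2.** In each round the leaders simultaneously play some $x\in\mathcal X$, and leader $i$ receives a number $\hat L_i$. Conditionally on the past and on the leaders' current random choices,
$$
|\mathbb E\hat L_i-L_i(x)|\le\beta,\qquad \mathbb E\hat L_i^2\le M^2,\qquad\text{where } M\ge1 .
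$$

Section 4.3 constructs such feedback from follower samples. The leaders share a clock and the parameters of the method, and nothing else.

*Remark 2.1.* In [1] the field $(\nabla_{x_i}f_i)_i$ is monotone and the hierarchical terms are private and convex, so $V$ is monotone. That paper samples $\nabla_{x_i}f_i$ in place of $f_i$. A sample at $(ux_i,x_{-i})$, with $u$ uniform on $[0,1]$, paired with $x_i$, is unbiased for $f_i(x)-f_i(0,x_{-i})$. This function is Lipschitz and defines the same game.

We now pass from points to ellipsoids. Let $w_i\in\mathbb R^{n_i}$ be independent, with densities proportional to $(1-|w_i|^2)_+^2$, and put $s_i=4w_i/(1-|w_i|^2)$. Let $\Theta_i$ be the compact convex set of pairs $\theta_i=(m_i,A_i)$, with $A_i$ any square matrix, such that $m_i+A_i\mathbb B\subset\mathcal X_i$. Matrices without a player index are block diagonal. For $\theta\in\Theta=\prod_i\Theta_i$ define
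$$
x_\theta=m+Aw,\qquad U_i(\theta)=\mathbb E\,L_i(x_\theta).
$$
Call $\theta$ *regular* if $A$ is invertible. The next lemma is proved in Appendix A.

**Lemma 2.2.** *Let Assumption 1 hold.*

*(a) $U_i$ is continuous and is convex in $\theta_i$. It is unchanged if $A_i$ is multiplied on the right by an orthogonal matrix.*

*(b) At regular points the gradients $G_i=\nabla_{\theta_i}U_i$ exist, and*
$$
\langle G(\theta),\theta'-\theta\rangle=\mathbb E\langle V(x_\theta),x_{\theta'}-x_\theta\rangle. \tag{2.1}
$$
*In particular, $G$ is monotone on the regular points.*

*(c) At regular points, $G_i(\theta)=A_i^{-\top}\,\mathbb E\big[L_i(x_\theta)\,(s_i,\ s_iw_i^\top-I)\big]$. Moreover, $\mathbb E|(s_i,\ s_iw_i^\top-I)|^2\le25n_i^2$.*

## 3 An uncoupled regularized smoothing algorithm

### 3.1 Iterative regularization

A *frame* is a regular point $(c,P)\in\Theta$. It provides coordinates $z=(a,S)$ through $m=c+Pa$ and $A=PS$. We call $z$ *feasible* if $(m,A)\in\Theta$. We keep the symbols $U_i$ and $G$ in these coordinates. By (2.1), the pairing $\langle G(z),z'-z\rangle$ does not depend on the frame.

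Fix a frame, a vector $q\in\mathbb R^n$ and numbers $\lambda,\tau>0$. In the *stage game*, leader $i$ chooses a feasible $z_i=(a_i,S_i)$ with $S_i$ symmetric positive definite. Her loss is $U_i(z)+r_i(z_i)$, where
$$
r_i(z_i)=\langle q_i,a_i\rangle+\frac\lambda2|a_i|^2-\tau\big(\operatorname{tr}S_i+\log\det S_i\big). \tag{3.1}
$$
Put $r=\sum_ir_i$. A change of frame destroys symmetry, so we need optimality against nonsymmetric matrices as well. The proof is in Appendix A.

**Proposition 3.1.** *The stage game has a Nash equilibrium. Every equilibrium $z_*=(a_*,S_*)$ satisfies*
$$
\langle G(z_*),z-z_*\rangle+\langle q+\lambda a_*,a-a_*\rangle-\tau\operatorname{tr}\big[(I+S_*^{-1})(Q-S_*)\big]\ge0 \tag{3.2}
$$
*for all feasible $z=(a,Q)$, whether or not $Q$ is symmetric.*

### 3.2 The algorithm

Fix $\varepsilon,p\in(0,\frac12]$. Let $J$ be the least positive integer with
$$
60\,nJ(J+\log H)\,2^{-J}\le\varepsilon. \tag{3.3}
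$$
For $j=1,\dots,J$ set
$$
K=5nJ,\quad \tau_j=2^{1-j},\quad \delta=\frac{\tau_J}{8J},\quad R_j=\frac{2K\tau_j}{\delta},\quad \lambda_j=\frac{\delta}{R_j},\quad \eta_j=\frac{\tau_j}{512KJ^2}.
$$
Thus $\tau_j$ halves and $\lambda_j$ doubles from one stage to the next. Also $R_j\ge16KJ$, and $R_j/\eta_j$ does not depend on $j$. Finally, set
$$
\sigma_i=30KMn_i,\qquad T=\Big\lceil\Big(210\,KMn\,\big(8+5\log\tfrac{NJ}{p}\big)\,R_1/\eta_1\Big)^2\Big\rceil .
$$

**The inner loop.** Stage $j$ uses (3.1) with $(\lambda,\tau)=(\lambda_j,\tau_j)$. Let $\mathcal Z_i$ be the compact convex set of feasible $(a_i,S_i)$ with
$$
|a_i|\le3R_j,\qquad S_i=S_i^\top\succeq\tfrac1{4K}I,\qquad \operatorname{tr}S_i\le3K,
$$
and let $\mathcal Z=\prod_i\mathcal Z_i$. Leader $i$ starts at $z_i^1=(0,I)$. In round $t=1,\dots,T$, with $z_i^t=(a_i,S_i)$, she does the following.

1. She draws $w_i$, plays $c_i+P_i(a_i+S_iw_i)\in\mathcal X_i$, and receives $\hat L_i$.
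2. She forms
$$
\hat v_i^t=\hat L_i\cdot\Big(S_i^{-1}s_i,\ \operatorname{sym}\big[S_i^{-1}(s_iw_i^\top-I)\big]\Big)+\nabla r_i(z_i^t), \tag{3.4}
$$
and lets $v_i^t$ be its projection onto the ball of radius $\sigma_i\sqrt T$.
3. She sets $z_i^{t+1}=\Pi_{\mathcal Z_i}(z_i^t-\gamma_iv_i^t)$, where $\gamma_i=7R_j/(\sigma_i\sqrt T)$.

**The outer loop.** Initially $(c_i,P_i,q_i)=(0,I,0)$. At the end of stage $j$, leader $i$ computes $\bar z_i=(\bar a_i,\bar S_i)=\frac1T\sum_{t=1}^Tz_i^t$ and $B_i=I+\bar S_i^{-1}$. She then updates
$$
c_i\leftarrow c_i+P_i\bar a_i,\qquad P_i\leftarrow P_iB_i^{-1},\qquad q_i\leftarrow B_i^{-1}(q_i+\lambda_j\bar a_i). \tag{3.5}
$$
Since $B_i^{-1}=\bar S_i(\bar S_i+I)^{-1}$, we have $B_i^{-1}\mathbb B\subset\bar S_i\mathbb B$, so the result is again a frame. After stage $J$ her *recommended action* is $\bar x_i=c_i$.

**Discussion.** Each stage adds a force of order $\delta$ to $q$. Frames only shrink, so earlier forces are never amplified in the current coordinates. The trace term in (3.1) pays a leader for stretching her ellipsoid along a deviation, and this payment outweighs the accumulated force. Hence $q$ cannot conceal a profitable deviation.

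The remaining danger is that an ellipsoid outgrows its frame as the rivals move. Lemma 4.2 excludes this. It relies on the choice of $B_i$, which turns the linearization of $\operatorname{tr}S_i+\log\det S_i$ at $\bar S_i$ into the trace term of the next stage.

## 4 Main Results

Assumption 1 is in force throughout, and $\ell=\log\big(2nH/(\varepsilon p)\big)$. Proofs are collected in Section 6.

### 4.1 Error structure of the estimators

For a given stage define the affine function $\Lambda(z)=\frac1T\sum_{t=1}^T\langle G(z^t),z-z^t\rangle$. Monotonicity of $G$ gives
$$
\Lambda(z)\le\langle G(z),z-\bar z\rangle\quad\text{for all regular feasible }z. \tag{4.1}
$$

**Lemma 4.1.** *Let Assumption 2 hold with $\beta\le M/\sqrt T$. With probability at least $1-p$, every stage $j$ satisfies*
$$
\Lambda(z)+r(z)\ge r(\bar z)-\eta_j\qquad\forall z\in\mathcal Z. \tag{4.2}
$$

### 4.2 Finite-time complexity

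For each stage $j$ fix an equilibrium $(a_*,S_*)$ of its stage game, and define its energy by
$$
\mathcal E_j=\frac{\lambda_j}{2\tau_j}|a_*|^2+\operatorname{tr}S_*+\operatorname{tr}S_*^{-1}.
$$
The key fact is that the energy grows only additively.

**Lemma 4.2.** *If (4.2) holds in every stage, then $\mathcal E_j\le5nj$ for all $j\le J$. Moreover, the output of stage $j$ satisfies*
$$
|\bar a|\le2R_j,\qquad \bar S\succeq\tfrac1{2K}I,\qquad \operatorname{tr}\bar S\le2K. \tag{4.3}
$$

**Theorem 4.3 (Main theorem).** *Let Assumptions 1 and 2 hold with $\beta\le M/\sqrt T$. Then $\operatorname{Gap}(\bar x)\le\varepsilon$ with probability at least $1-p$. The number of rounds is*
$$
JT=O\big(M^2n^{10}\ell^{19}\,\varepsilon^{-2}\big),
$$
*with an absolute implied constant. The condition on the bias holds whenever $\beta\le c_0\,\varepsilon/(n^5\ell^9)$, for an absolute constant $c_0>0$.*

### 4.3 Inexact lower-level solutions

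**Assumption 3.** The set $\mathcal Y$ is closed and convex, and $y(\cdot)$ is bounded. Uniformly in $x\in\mathcal X$:

1. $\phi(x,\cdot)$ is continuous and $\mu$-strongly monotone;
2. $\mathbb E|\Phi(x,y,\xi)|^2=O(1+|y|^2)$ and $\mathbb EF_i(x,\xi)^2=O(1)$;
3. $g_i(x,\cdot)$ is Lipschitz.

When $x$ is played, the followers run projected stochastic approximation from a fixed $y^1\in\mathcal Y$:
$$
y^{k+1}=\Pi_{\mathcal Y}\Big(y^k-\frac{2}{\mu(k+k_0)}\,\Phi(x,y^k,\xi^k)\Big).
$$
They draw a level $\kappa\ge1$ with $\mathbb P(\kappa=k)=2^{-k}$. If $\kappa$ is at most a cap $\bar\kappa$, they stop at $y^{2^\kappa}$. Otherwise they take no step. Leader $i$ uses
$$
\hat L_i=F_i(x,\xi)+g_i(x,y^1)+\mathbf 1_{\{\kappa\le\bar\kappa\}}\,2^\kappa\big[g_i(x,y^{2^\kappa})-g_i(x,y^{2^{\kappa-1}})\big]. \tag{4.4}
$$
She needs only $\kappa$ and values of her own loss terms.

**Theorem 4.4.** *Let Assumptions 1 and 3 hold. For suitable $k_0$ and $\bar\kappa=O(\ell)$, the method with feedback (4.4) returns an $\varepsilon$-equilibrium with probability at least $1-p$. It takes $O(n^{10}\ell^{20}\varepsilon^{-2})$ rounds, and the expected total number of follower samples is $O(n^{10}\ell^{21}\varepsilon^{-2})$. The implied constants depend only on the constants in Assumption 3 and on $y^1$.*

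### 4.4 Almost sure rate

Run the method repeatedly, with $\varepsilon=p=2^{-k}$ in run $k$. Let $\bar x(t)$ be the latest recommendation available at round $t$.

**Corollary 4.5.** *Under Assumption 2 with $\beta=0$, or in the setting of Theorem 4.4,*
$$
\operatorname{Gap}(\bar x(t))=O\big(t^{-1/2}\log^{10}t\big)\quad\text{almost surely.}
$$

### 4.5 Lower bounds

Let $\Gamma(x)=\sup_{x'\in\mathcal X}\langle V(x'),x-x'\rangle$ be the VI gap. The following bounds hold even for centralized methods.

**Proposition 4.6.** *Consider games with two scalar leaders and one scalar follower that satisfy Assumptions 1 and 3 with absolute constants. In the worst case over these games:*

*(a) Reaching $\operatorname{Gap}\le\varepsilon$ with probability $3/4$ takes $\Omega(\varepsilon^{-2})$ follower samples in expectation.*

*(b) Reaching $\Gamma\le\varepsilon$ with probability $3/4$ takes $\Omega(\varepsilon^{-4})$ follower samples in expectation.*

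*(c) Let $x^t$ be the profile at which sample $t$ is taken. If $\mathbb E\operatorname{Gap}(x^t)^2\le C^2t^{-2\alpha}$ for all $t$ and all these games, then $\alpha\le1/4$.*

## 5 Hierarchical games in power markets

Let $x_i$ list the sales of firm $i$ over nodes and periods, subject to capacity and ramping limits. Prices are $\pi(\xi)-\Sigma\sum_kx_k$ with $\Sigma\succeq0$, and generation costs are convex and Lipschitz. Let $f_i$ be expected cost minus revenue. Revenue contributes the matrix $(I+\mathbf 1\mathbf 1^\top)\otimes\Sigma\succeq0$ to the Jacobian of $V$, so this part of the game is monotone.

The system operator is a follower common to all firms. It procures reserves against the random line overloads $D(\xi)x+d(\xi)$ by solving
$$
\min_{y\ge0}\ \mathbb E\,|y-D(\xi)x-d(\xi)|^2 .
$$
Thus $y(x)=(\mathbb E[D]x+\mathbb E[d])_+$. As in the socialized-cost models of Kulkarni and Shanbhag [25], every firm pays the same charge $g(y)$. We take $g$ convex, nondecreasing and Lipschitz.

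Then $g(y(x))$ is jointly convex, and Assumption 1 holds. This term is in general nonsmooth and couples all firms, so the model lies outside [1]. If the data have finite second moments, Theorem 4.4 applies. No firm needs to know the network, the demand curve or its rivals' sales.

## 6 Proof of the Main Theorem

### 6.1 Proof of Lemma 4.1

Fix a stage and a leader $i$. Since $\|B_i^{-1}\|\le1$ and $\lambda_j|a_i|\le3\delta$ on $\mathcal Z_i$, we always have $|q_i+\lambda_ja_i|\le3J\delta\le1$. Also $\|S_i^{-1}\|\le4K$ on $\mathcal Z_i$. Hence $|\nabla r_i|\le6Kn_i$ there.

Write $\mathbb E_t$ for expectation given the history before round $t$. Let $h^t=G_i(z^t)+\nabla r_i(z_i^t)$, with its matrix part symmetrized. Lemma 2.2(c) and Assumption 2 give
$$
\mathbb E_t|\hat v_i^t|^2\le(20KMn_i+6Kn_i)^2\le\sigma_i^2,\qquad |\mathbb E_t\hat v_i^t-h^t|\le20Kn_i\beta\le\sigma_i/\sqrt T .
$$
Put $b=\sigma_i\sqrt T$ and $D=7R_j$. Then $\operatorname{diam}\mathcal Z_i\le D$ and $\gamma_i=D/b$. Truncation at $b$ changes the mean by at most $\sigma_i^2/b$, so $|\mathbb E_tv_i^t-h^t|\le2b/T$.

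Let $\zeta^t=\mathbb E_tv_i^t-v_i^t$. Then $|\zeta^t|\le2b$ and $\mathbb E_t|\zeta^t|^2\le\sigma_i^2$. Define $u^1=z_i^1$ and $u^{t+1}=\Pi_{\mathcal Z_i}(u^t-\gamma_i\zeta^t)$. Expand the squared distances of $z_i^t$ and of $u^t$ to a point $z_i\in\mathcal Z_i$, and telescope. This gives, for all $z_i\in\mathcal Z_i$ at once,
$$
\sum_t\langle h^t,z_i^t-z_i\rangle\le\frac{D^2}{\gamma_i}+2bD+\sum_tY_t,\qquad Y_t=\frac{\gamma_i}2\big(|v_i^t|^2+|\zeta^t|^2\big)+\langle\zeta^t,z_i^t-u^t\rangle .
$$

We have $|Y_t|\le D(\frac12|v_i^t|+2|\zeta^t|)$ and $\mathbb E_tY_t\le bD/T$. So $Z_t=Y_t/(5bD)$ satisfies $|Z_t|\le1$ and $\mathbb E_t(Z_t+Z_t^2)\le\frac1{5T}+\frac1{4T}$. The inequality $e^z\le1+z+z^2$ on $[-1,1]$ yields $\mathbb E\exp(\sum_tZ_t)\le e$. By Markov's inequality, with probability at least $1-p/(NJ)$,
$$
\max_{z_i\in\mathcal Z_i}\frac1T\sum_t\langle h^t,z_i^t-z_i\rangle\le\frac{7R_j\sigma_i}{\sqrt T}\Big(8+5\log\frac{NJ}p\Big).
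$$
Take a union bound over leaders and stages. By the choice of $T$, the right-hand sides sum over $i$ to at most $\eta_j$. Convexity of $r$ now gives (4.2). ∎

### 6.2 Proof of Lemma 4.2

**Step 1: the first stage.** Here the frame is $(0,I)$, $q=0$ and $\tau_1=1$. Convex combinations of $(0,I)$ and $z_*$ are feasible, and $\mathbb B$ has maximal volume in each $\mathcal X_i$. Hence $\det((1-\alpha)I+\alpha S_*)\le1$ for $\alpha\in[0,1]$. Differentiating at $\alpha=0$ gives $\operatorname{tr}S_*\le n$.

Apply (3.2) at $z=(0,I)$. Its first term is at most $2N$, because $U_i$ is convex in $z_i$ and $|U_i|\le1$. Thus
$$
\lambda_1|a_*|^2+\operatorname{tr}S_*^{-1}\le2N+\operatorname{tr}S_*,
$$
and so $\mathcal E_1\le4n$.

**Step 2: accuracy of a stage.** Suppose $\mathcal E_j\le K$, and drop the index $j$ from the parameters. Then $|a_*|\le R$, $S_*\succeq I/K$ and $\operatorname{tr}S_*\le K$, so $z_*\in\mathcal Z$. By (4.2), (4.1) and (3.2), in that order,
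$$
r(\bar z)-r(z_*)-\eta\le\Lambda(z_*)\le\langle G(z_*),z_*-\bar z\rangle\le\langle\nabla r(z_*),\bar z-z_*\rangle .
$$
Put $d=a_*-\bar a$, and let $\nu_1,\dots,\nu_n$ be the eigenvalues of $S_*^{1/2}\bar S^{-1}S_*^{1/2}$. The last display says that
$$
\frac\lambda2|d|^2+\tau\sum_k\big(\nu_k^{-1}-1+\log\nu_k\big)\le\eta .
$$
The function $\nu^{-1}-1+\log\nu$ exceeds $1/8$ outside $[\frac12,2]$. On that interval it is at least $(\nu-1)^2/8$. With $\omega=1/(8J)$ and $\Omega=S_*^{1/2}\bar S^{-1}S_*^{1/2}-I$, we obtain
$$
\lambda|d|^2\le2\eta,\qquad \tfrac12S_*\preceq\bar S\preceq2S_*,\qquad \|\Omega\|\le\sqrt{8\eta/\tau}=\omega/\sqrt K. \tag{6.1}
$$
Since $\lambda R^2=2K\tau\ge2\eta$, this proves (4.3) for stage $j$.

Let $B=I+\bar S^{-1}$ and $B_*=I+S_*^{-1}$. Their difference is $\Delta=B-B_*=S_*^{-1/2}\Omega S_*^{-1/2}$. We claim that
$$
\|B_*B^{-1}-I\|\le\omega,\qquad \operatorname{sym}(BS_*)\succeq(1-\omega)(S_*+I). \tag{6.2}
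$$
For the first bound, note that $B^{-1}S_*^{-1}B^{-1}\preceq2B^{-1}\bar S^{-1}B^{-1}\preceq\frac12I$. Therefore
$$
\|\Delta B^{-1}\|\le\|S_*^{-1/2}\|\,\|\Omega\|\,\|S_*^{-1/2}B^{-1}\|\le\omega .
$$
For the second, write $BS_*=S_*+I+\Delta S_*$. For every vector $v$,
$$
|v^\top\Delta S_*v|\le\omega\,|v|\,|S_*^{1/2}v|\le\omega\,v^\top(S_*+I)v .
$$

**Step 3: passing to the next stage.** Suppose $j<J$ and $\mathcal E_j\le5nj$. Stage $j+1$ has parameters $2\lambda$, $\tau/2$ and $q'=B^{-1}(q+\lambda\bar a)$. Let $z=(a,S)$ be its equilibrium, in the new frame. In the old frame this point is $(\bar a+B^{-1}a,\ B^{-1}S)$. In the new frame the old equilibrium is $z_\circ=(Bd,\ BS_*)$.

Test the old inequality (3.2) at the new equilibrium, and the new inequality at the old equilibrium. In the new coordinates these read
$$
\langle G(z_\circ),z-z_\circ\rangle+\langle q'+\lambda B^{-1}d,\ a-Bd\rangle-\tau\big[\operatorname{tr}(B_*B^{-1}S)-\operatorname{tr}S_*-n\big]\ge0,
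$$
$$
\langle G(z),z_\circ-z\rangle+\langle q'+2\lambda a,\ Bd-a\rangle-\frac\tau2\big[\operatorname{tr}(BS_*)+\operatorname{tr}(S^{-1}BS_*)-\operatorname{tr}S-n\big]\ge0 .
$$
Add them. The terms in $G$ have a nonpositive sum by monotonicity, and $q'$ cancels. By (6.2),
$$
\operatorname{tr}(B_*B^{-1}S)\ge(1-\omega)\operatorname{tr}S,\qquad \operatorname{tr}(BS_*)\ge(1-\omega)(\operatorname{tr}S_*+n),
$$
and $\operatorname{tr}(S^{-1}BS_*)\ge(1-\omega)\operatorname{tr}S^{-1}$. Dividing by $\tau/2$, we get
$$
\frac{2\lambda}\tau\langle2a-B^{-1}d,\ a-Bd\rangle+(1-2\omega)\operatorname{tr}S+(1-\omega)\operatorname{tr}S^{-1}\le(1+\omega)(\operatorname{tr}S_*+n)+n. \tag{6.3}
$$

By (4.3), $\|2B+B^{-1}\|\le4K+3\le5K$. Hence
$$
\langle2a-B^{-1}d,\ a-Bd\rangle=2|a|^2-\langle a,(2B+B^{-1})d\rangle+|d|^2\ge|a|^2-\tfrac{25}4K^2|d|^2 .
$$
By (6.1), $\frac{2\lambda}\tau\cdot\frac{25}4K^2|d|^2\le25K^2\eta/\tau\le n$. Since $2\lambda/\tau=\lambda_{j+1}/(2\tau_{j+1})$, inequality (6.3) yields
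$$
(1-2\omega)\,\mathcal E_{j+1}\le(1+\omega)(\mathcal E_j+n)+2n. \tag{6.4}
$$
The right-hand side is at most $(1-2\omega)\,5n(j+1)$ provided $\omega(15j+11)\le2$. This holds because $j\le J-1$. The induction is complete, and Step 2 gives (4.3) in every stage. ∎

### 6.3 Proof of Theorem 4.3

Assume that (4.2) holds in every stage. Work in the frame of stage $J$, and drop that index from the parameters. Then $\bar x=c+P\bar a$. By (3.5) and (4.3), each stage increases $|q|$ by at most $2\delta$. Therefore
$$
|q+\lambda\bar a|\le2J\delta=\tau/4 .
$$
Also $\lambda\le\tau/8$ and $\eta\le\tau/8$.

**Step 1: a certificate.** We claim that every feasible $z=(a,S)$ with $S$ symmetric positive definite satisfies
$$
\langle G(z),z-\bar z\rangle\ \ge\ \frac\tau2\big(\operatorname{tr}S-|a-\bar a|\big)-3K\tau. \tag{6.5}
$$
Let $\alpha=1/(2+\operatorname{tr}S+|a-\bar a|)$ and $z'=(a',S')=\bar z+\alpha(z-\bar z)$. By (4.3), $z'\in\mathcal Z$. Since $S'\succeq(1-\alpha)\bar S$ and $\alpha\le\frac12$, we have $\log\det S'\ge\log\det\bar S-2n\alpha$. Using also $\alpha|a-\bar a|\le1$, we find
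$$
\frac{r(\bar z)-r(z')}\alpha\ge-\Big(\frac\tau4+\frac\lambda2\Big)|a-\bar a|+\tau(\operatorname{tr}S-2K-2n).
$$
By (4.1), $\Lambda(\bar z)\le0$. As $\Lambda$ is affine, $\alpha\Lambda(z)\ge\Lambda(z')\ge r(\bar z)-r(z')-\eta$. Consequently
$$
\Lambda(z)\ge(\tau-\eta)\operatorname{tr}S-\Big(\frac\tau4+\frac\lambda2+\eta\Big)|a-\bar a|-(2K+2n)\tau-2\eta .
$$
Together with (4.1) this proves (6.5).

**Step 2: unilateral deviations.** Fix $i$ and $x_i'\in\mathcal X_i\setminus\{\bar x_i\}$. Put
$$
u=\tfrac12P_i^{-1}(x_i'-\bar x_i),\qquad z_i^\sharp=\big(\bar a_i+u,\ uu^\top/|u|\big).
$$
The degenerate ellipsoid described by $z_i^\sharp$ is the segment $[\bar x_i,x_i']$, so $z_i^\sharp$ is feasible. For $\varrho\in(0,1)$ and $t\in[0,1]$ define a profile $z(t)$ by
$$
z_i(t)=(1-t)\bar z_i+tz_i^\sharp,\qquad z_k(t)=(\bar a_k,\varrho\bar S_k)\quad(k\ne i).
$$
Let $\psi(t)=U_i(z(t))$. For $0<t<1$ the profile $z(t)$ has a positive definite matrix part, and $\operatorname{tr}S\ge t|u|=|a-\bar a|$. So (6.5) gives
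$$
\langle G(z(t)),z(t)-\bar z\rangle\ge-3K\tau .
$$

Leader $i$ contributes $t\psi'(t)$ to the left-hand side. For $k\ne i$, the function $\varrho'\mapsto U_k\big((\bar a_k,\varrho'\bar S_k),z_{-k}(t)\big)$ is convex and even, so its derivative at $\varrho$ is nonnegative. Leader $k$ contributes $-(1-\varrho)$ times this derivative. Hence $\psi'(t)\ge-3K\tau/t$.

Moreover $\psi$ is $H$-Lipschitz, because for each $w_i$ the action of leader $i$ moves along a segment in $\mathcal X_i$. Splitting $[0,1]$ at $t=2^{-J}/H$ gives
$$
\psi(0)-\psi(1)\le2^{-J}+3K\tau(J\log2+\log H)\le3K\tau(J+\log H).
$$

Let $\varrho\to0$, so that the rivals play $\bar x_{-i}$. By Jensen's inequality, the limit of $\psi(0)$ is at least $L_i(\bar x)$. At $t=1$, leader $i$ plays a random point of $[\bar x_i,x_i']$ whose mean is the midpoint. By convexity, the limit of $\psi(1)$ is at most $\frac12L_i(\bar x)+\frac12L_i(x_i',\bar x_{-i})$. Therefore
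$$
L_i(\bar x)-L_i(x_i',\bar x_{-i})\le6K\tau_J(J+\log H)=60\,nJ(J+\log H)2^{-J}\le\varepsilon .
$$

**Step 3: the number of rounds.** Minimality in (3.3) gives $J=O(\ell)$ and $1/\tau_J=O(n\ell^2/\varepsilon)$. Since $R_1/\eta_1=8192K^2J^3/\tau_J$, we get $\sqrt T=O(Mn^5\ell^9/\varepsilon)$. This proves the bound on $JT$ and the statement about $\beta$. ∎

### 6.4 Proofs of Theorem 4.4 and Corollary 4.5

Let $e_k=\mathbb E|y^k-y(x)|^2$ and $\alpha_k=2/(\mu(k+k_0))$. Strong monotonicity and the VI give $\langle\phi(x,y^k),y^k-y(x)\rangle\ge\mu|y^k-y(x)|^2$. Hence, for a constant $C_1$,
$$
e_{k+1}\le(1-2\mu\alpha_k)e_k+C_1\alpha_k^2(1+e_k).
$$
Choose $k_0\ge2$ with $C_1\alpha_1\le\mu$. Then $e_{k+1}\le(1-\frac2{k+k_0})e_k+C_1\alpha_k^2$, and induction gives $e_k=O(1/k)$ uniformly in $x$.

The mean of (4.4) telescopes to $f_i(x)+\mathbb Eg_i(x,y^{2^{\bar\kappa}})$, so $\beta=O(2^{-\bar\kappa/2})$. Level $k$ contributes $2^{-k}\cdot4^k\cdot O(2^{-k})=O(1)$ to the second moment, so $M^2=O(\bar\kappa)$. The expected number of follower samples per round is at most $\sum_{k\le\bar\kappa}2^{-k}2^k=\bar\kappa$. A cap $\bar\kappa=O(\ell)$ makes $\beta\le c_0\varepsilon/(n^5\ell^9)$. Theorem 4.4 now follows from Theorem 4.3.

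For the corollary, the Borel–Cantelli lemma shows that almost surely only finitely many runs fail. Run $k$ lasts between $4^k$ and $O(4^kk^{20})$ rounds. If it is the last run completed at time $t$, then $k=O(\log t)$ and $2^{-k}=O(t^{-1/2}k^{10})$. ∎

### 6.5 Proof of Proposition 4.6

Let $\mathcal X=[-1,1]^2$, $\mathcal Y=\mathbb R$ and $\Phi(x,y,\xi)=y-\varsigma b(x)-\xi$. Here $\xi$ is standard normal, and the sign $\varsigma=\pm1$ is the only unknown. Then $y(x)=\varsigma b(x)$.

A sample at $x$ has Kullback–Leibler divergence $2b(x)^2$ between the two signs. By the chain rule and Pinsker's inequality, a method that identifies each sign with probability $3/4$ must satisfy
$$
\mathbb E\sum_tb(x^t)^2\ge\tfrac14. \tag{6.6}
$$

(a) Let $b(x)=\lambda x_1$ with $\lambda=3\varepsilon\le\frac12$. Take $L_1=x_1x_2-y(x)$ and $L_2=-x_1x_2$. The map $V=(x_2-\varsigma\lambda,-x_1)$ is monotone. Adding the two leaders' best gains from deviating gives
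$$
2\operatorname{Gap}(x)\ge|x_2-\varsigma\lambda|+\tfrac12|x_1| .
$$
So an $\varepsilon$-equilibrium reveals $\varsigma$, and (6.6) requires at least $1/(36\varepsilon^2)$ samples.

(b) Put $s=x_1+x_2$, $d=x_1-x_2$ and $\lambda=5\varepsilon\le1$. Define
$$
\chi(d)=\int_0^d\Pi_{[-1,1]}(v/\lambda)\,dv,\qquad b(d)=\int_0^d(\lambda-|v|)_+\,dv .
$$
Let $L_1=\chi(d)+\frac\lambda2s^2+y(x)$ and $L_2=\chi(d)+\frac\lambda2s^2-y(x)$. The map $V$ is Lipschitz, and its Jacobian has the quadratic form
$$
\chi''\dot d^2+\lambda\dot s^2+\varsigma b''\dot d\dot s .
$$
This equals $\dot d^2/\lambda+\lambda\dot s^2\pm\dot d\dot s$ for $0<|d|<\lambda$, and $\lambda\dot s^2$ for $|d|>\lambda$. So $V$ is monotone.

Testing with $x_1'=x_2'=(s-\varsigma)/4$ gives $\Gamma(x)\ge\lambda(s+\varsigma)^2/4$. Hence $\Gamma(x)\le\varepsilon$ forces $|s+\varsigma|<1$, which reveals $\varsigma$. Since $|b|\le\lambda^2/2$, (6.6) requires at least $(5\varepsilon)^{-4}$ samples.

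(c) It suffices to exclude $\alpha\in(\frac14,\frac12)$. For large $t$, use the games in (a) with $\varepsilon=2Ct^{-\alpha}$. By Markov's inequality, $x^t$ reveals $\varsigma$ with probability at least $3/4$. But $|b(x)|\le12\varepsilon\operatorname{Gap}(x)$. So the left-hand side of (6.6), summed up to time $t$, is $O(t^{1-4\alpha})$, which tends to zero. This is a contradiction. ∎

## 7 Conclusion

Leaders who see only their own noisy losses can find an approximate equilibrium of a monotone game at the Monte Carlo rate. Stochastic followers, private or shared, add only logarithmic factors.

The result determines the exponent of $\varepsilon$. It does not determine the dependence on the dimension: our factor $n^{10}$ is far from the factor $n^2$ that is necessary already for one player [26]. The constants are also too large for direct numerical use. Finally, the leaders need a common clock, and we do not know whether asynchronous play allows the same rate.

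## Appendix A: Auxiliary Facts

**Proof of Lemma 2.2.** Part (a) holds because $x_\theta$ is linear in $\theta$ and the law of $w_i$ is orthogonally invariant.

At a regular $\theta$, the point $x_\theta$ has a density. So almost surely every $L_i$ is differentiable at $x_\theta$, and $x_\theta$ lies in the set on which $V$ is monotone. Dominated convergence gives
$$
G_i(\theta)=\big(\mathbb EV_i(x_\theta),\ \mathbb EV_i(x_\theta)w_i^\top\big),
$$
which implies (2.1). Using the same $w$ for two regular points proves monotonicity.

For (c), note that $\nabla_{w_i}L_i(x_\theta)=A_i^\top V_i(x_\theta)$, and that $-s_i$ is the gradient of the log-density of $w_i$. The density vanishes on the unit sphere, so integration by parts gives the stated formula. It also gives $\mathbb Es_iw_i^\top=I$, and hence $\mathbb E|s_iw_i^\top-I|^2\le\mathbb E|s_i|^2$. Finally $|w_i|^2$ has the law $\mathrm{Beta}(n_i/2,3)$, so $\mathbb E|s_i|^2=2n_i(n_i+4)\le10n_i^2$. ∎

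**Proof of Proposition 3.1.** The strategies with $r_i\le r_i(0,I)+2$ form a nonempty compact convex set of regular points. Since $|U_i|\le1$, every other strategy is worse than $(0,I)$. On these sets the losses are continuous, and each is convex in the leader's own variable. The Debreu–Fan–Glicksberg theorem therefore gives an equilibrium, which is also an equilibrium of the full stage game.

Let $z_*$ be any equilibrium, and let $(a_i,Q_i)$ be feasible with $\det Q_i>0$. Write $Q_i=S_iO$ with $S_i$ symmetric positive definite and $O$ orthogonal. Replacing $Q_i$ by $S_i$ preserves feasibility, $U_i$ and the determinant, and it does not decrease the trace. So $z_{*,i}$ minimizes $U_i+r_i$ among all feasible pairs with positive determinant.

A short step from $z_{*,i}$ toward any feasible pair keeps the determinant positive. The directional derivative of $U_i+r_i$ along this step is therefore nonnegative. Summing over $i$ gives (3.2). ∎
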